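# On the size of piecewise linear formulas for the vector k-norm related projectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Ding, Sun and Toh project a sorted vector onto the vector $k$-norm ball, or onto the epigraph of this norm, by searching through $O(k(n-k+1))$ candidates. Later algorithms need only $O(n)$ operations. We show that almost no saving is possible for an exact closed form, that is, an expression built from sums, maxima, minima and multiplications by arbitrary real constants. For fixed $\delta>0$ and $2\le k\le(1-\delta)n$, every such expression for the first coordinate of either projector contains $\Omega(kn/\log^4n)$ maxima and minima, even on sorted input. For the weighted $k$-norm with algebraically independent weights, again on sorted input, the least number for the first coordinate of the epigraph projector is exactly $2^{k-1}(n-k+2)$, while $O(n^2)$ suffice for each coordinate of the proximal mapping. For explicit integer weights of $O(n)$ bits, exact ReLU networks of depth $L$ for either projector have size $2^{\Omega(n/L)}$, and exact input-convex networks for the Lagrange multiplier have size $2^{\Omega(n)}$ at every depth. We also obtain a polytope with $2d$ facets whose support function needs input-convex networks of size $2^{\Theta(d)}$.

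**Key Words:** vector $k$-norm function, metric projector, formula size, ReLU network, lower bound

**AMS subject classifications:** 90C25, 68Q17, 68T07, 11N13

## 1 Introduction

This paper asks how short a closed form can be for the metric projectors over the epigraph and the ball of the norm
$$\|z\|_\omega:=\sum_{i=1}^k\omega_i|z|_i^\downarrow,\qquad z\in\mathbb R^n,\quad \omega_1\ge\dots\ge\omega_k>0 .$$
When all weights equal one, this is the vector $k$-norm.

These projectors are the inner step of proximal methods for problems with the matrix Ky Fan $k$-norm, where they act on a sorted vector of singular values. For the $k$-norm, Wu, Ding, Sun and Toh [17, Propositions 5.1 and 6.1] computed both of them with a searching cost of $O(k(n-k+1))$ after sorting. They found them harder than the proximal mapping of the norm itself, and they left general weights as a still harder case [17, Section 7].

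These difficulties have since disappeared from the running time. Davis [7] projects onto the ball in $O(n\log n)$ operations for all weights, and Li and Li [11] give a finitely terminating Newton method. Roth and Cui [13] reduce the searching cost for the $k$-norm to $O(n)$. All these algorithms branch on comparisons and then divide by a number that depends on the branch.

We show that the difficulties met in [17] are intrinsic if one wants a single exact expression. Let $F(f)$ be the least number of two-argument maxima and minima in an expression for $f$ that is valid on sorted nonnegative input. Additions and multiplications by real constants are free. Each projector is determined by a scalar Lagrange multiplier, and we bound $F$ both for this multiplier and for the first coordinate of the projector.

- For the $k$-norm with $2\le k\le(1-\delta)n$, we have $F=\Omega(kn/\log^4n)$, while $k(n-k+1)+1$ maxima suffice for the multiplier (Theorem 4.2). If the last weight is replaced by a transcendental number in $(0,1)$, the value for the epigraph lies between $k(n-k+1)+1$ and $k(n-k+2)$, for all $2\le k\le n$ (Theorem 4.1).
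- For almost all weights, the value for the epigraph is exactly $2^{k-1}(n-k+2)$. In other words, listing every affine piece is optimal (Theorem 5.1).
- For integer weights of $O(n)$ bits, the worst case for the multiplier is $2^{\Theta(n)}$. For integer weights at most $n$, it is $\exp(n^{1/2+o(1)})$. Both statements also hold for input-convex networks of arbitrary depth (Theorem 5.2).

In contrast, every coordinate of the proximal mapping has $F=O(n^2)$ for all weights (Proposition 2.1).

Expressions that may reuse subexpressions are the max-affine programs of Hertrich and Sering [9], which are equivalent to ReLU networks. Those authors ask whether some function computable in strongly polynomial time needs networks of superpolynomial size. Our projectors do so at depth $o(n/\log n)$, and we leave unrestricted depth open. The usual exponential bounds for limited depth count affine pieces along a line [16]. That method gives only a linear bound on $F$ here (Remark 2.1). By another method, Safran [14] obtains superlinear bounds for computing the maximum at constant depth.

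For input-convex networks [2], Hertrich and Loho [8] bound the size from below by half the extension complexity. Hertrich and Stargalla [10] show with the Birkhoff polytope that this bound can be exponentially loose. A Birkhoff polytope with $m$ facets has $\exp(O(\sqrt m\log m))$ vertices, which limits the gap in that example. Corollary 5.1 raises the gap to $2^{\Omega(m)}$, which is optimal up to the constant in the exponent.

Our proofs examine the slopes of the multiplier. The use of dimension over $\mathbb Q$ goes back to Shoup and Smolensky [15]. Divisibility arguments for rational coefficients appear in [1, 5]. Lemma 3.4 was suggested by the subset sum lower bound of Part and Tzameret [12], and it uses the elementary bound on uniquely decodable code pairs (cf. [4]). The $k$-norm itself requires a theorem of Assing, Blomer and Li [3] on primes in arithmetic progressions.

Section 2 fixes the model and derives a formula for the multiplier. Section 3 proves three basic lower bounds. They are applied to the vector $k$-norm in Section 4 and to its weighted version in Section 5. Section 6 lists what remains open.

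**Notation.** We write $[n]=\{1,\dots,n\}$, $1_S$ for the indicator vector of $S$, and $a(S)=\sum_{i\in S}a_i$. The weight vector $\omega$ is padded with zeros to length $n$. We put
$$M:=\{x\in\mathbb R^n\mid x_1\ge\dots\ge x_n\ge0\}.$$
Its polar cone $M^\circ$ consists of the vectors whose partial sums are all nonpositive. The symbol $\Pi_C$ denotes the metric projector over $C$, and $\|\cdot\|$ is the Euclidean norm. In estimates, $c$ is a positive constant that may change from line to line. In Section 4.2 it may depend on $\delta$.

## 2 Preliminaries

### 2.1 Formulas and networks

A *network* of *size* $s$ consists of gates $g_i=\max\{A_i,B_i\}$, $i\in[s]$, and an output. Each of $A_i$ and $B_i$ is a *form*: an affine function of the input plus a real linear combination of $g_1,\dots,g_{i-1}$. The output is a form in all the gates. A gate *occurs* in a form if its coefficient there is nonzero. Minima are obtained by changing signs.

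The *depth* is the length of the longest chain of gates in which each gate occurs in a form of the next. A ReLU network with $s$ neurons in $L$ hidden layers is thus a network of size $s$ and depth at most $L$. We consider three special classes.

- In a *formula*, each gate occurs in exactly one form. We denote by $F(f)$ the least size of a formula that agrees with $f$ on the domain of $f$.
- In an *input-convex* network, gates have nonnegative coefficients in all forms.
- In a *rational* network, all coefficients are rational. Its *length* is the total number of binary digits in the numerators and denominators of its nonzero coefficients.

Any network can be unfolded into a formula by copying gates. If a form whose gates have depth at most $j$ unfolds into at most $N_j$ gates, we may take $N_0=0$ and $N_j=s(1+2N_{j-1})$. Hence a network of size $s$ and depth $L$ for $f$ satisfies
$$(2s+1)^L\ge 2F(f)+1. \tag{1}$$

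### 2.2 The multiplier of the two projectors

A *pattern* cuts an initial segment $[j]$, $0\le j\le n$, into consecutive blocks. It defines an orthogonal projector $A$, which replaces the entries of each block by their mean and the entries after $j$ by zero. Let $\mathcal V=\mathcal V(\omega)$ be the set of all vectors $A\omega$. Since $\omega\in M$, the partial sums of $A\omega$ do not exceed those of $\omega$. Therefore
$$v\in M,\qquad v-\omega\in M^\circ,\qquad \langle\omega,v\rangle=\|v\|^2\qquad(v\in\mathcal V). \tag{2}$$

**Lemma 2.1** *For every $y\in\mathbb R^n$, $\ \langle\omega,\Pi_M(y)\rangle=\max_{v\in\mathcal V}\langle v,y\rangle$.*

**Proof.** Let $z=\Pi_M(y)$. As $y-z\in M^\circ$, (2) gives $\langle v,y\rangle\le\langle v,z\rangle\le\langle\omega,z\rangle$ for all $v\in\mathcal V$. Now take the pattern whose blocks are the maximal runs of equal positive entries of $z$. Small moves from $z$ within the range of $A$ stay in $M$, so $y-z$ is orthogonal to this range. Thus $z=Ay$ and $\langle\omega,z\rangle=\langle A\omega,y\rangle$. □

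For $x\in M$ and $\lambda\ge0$, the proximal point of $x$ for $\lambda\|\cdot\|_\omega$ is $\Pi_M(x-\lambda\omega)$; see [18, Section III].

**Proposition 2.1** *As a function of $(\lambda,x)\in\mathbb R_+\times M$, each coordinate of this proximal point has a formula of size $O(n^2)$ and depth $O(\log n)$.*

**Proof.** Apply Lemma 2.1 with the weights $1_{[l]}$ and with $y=x-\lambda\omega$. The $l$-th partial sum of the proximal point is then a maximum of $|\mathcal V(1_{[l]})|=O(n^2)$ linear functions. A coordinate is a difference of two partial sums. □

We treat the two projectors together by means of a parameter $\varepsilon$. For $\varepsilon=1$ we project $(t,x)\in\mathcal D_1:=\mathbb R\times M$ onto the epigraph of $\|\cdot\|_\omega$. For $\varepsilon=0$ we take $(t,x)\in\mathcal D_0:=\mathbb R_+\times M$ and project $x$ onto the ball of radius $t$. Put $\rho(v):=\varepsilon+\|v\|^2$ and define on $\mathcal D_\varepsilon$
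$$\lambda_\varepsilon(t,x):=\max\Big\{0,\ \max_{v\in\mathcal V,\ \rho(v)>0}\ell_v(t,x)\Big\},\qquad \ell_v(t,x):=\frac{\langle v,x\rangle-t}{\rho(v)}. \tag{3}$$
This is an input-convex formula of size at most $|\mathcal V|$.

**Proposition 2.2** *Let $\lambda=\lambda_\varepsilon(t,x)$ and $\bar x=\Pi_M(x-\lambda\omega)$. The projection is $(t+\lambda,\bar x)$ if $\varepsilon=1$, and $\bar x$ if $\varepsilon=0$.*

**Proof.** By Lemma 2.1,
$$h(\alpha):=\|\Pi_M(x-\alpha\omega)\|_\omega=\max_{v\in\mathcal V}\big\{\langle v,x\rangle-\alpha\|v\|^2\big\}.$$
So $\lambda$ is the least $\alpha\ge0$ with $h(\alpha)\le t+\varepsilon\alpha$. By continuity, equality holds if $\lambda>0$. Together with $x-\bar x\in\lambda\,\partial\|\bar x\|_\omega$, these are the KKT conditions of the projection problem. □

For $\varepsilon=1$, the first coordinate of the projector is $t+\lambda_1$, which has the same formula size as $\lambda_1$. For $\varepsilon=0$, the first coordinate $\bar x_1$ has the same formula size as
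$$\mu(t,x):=(x_1-\bar x_1)/\omega_1 .$$
We therefore study $\lambda_1$, $\lambda_0$ and $\mu$.

Fixing the radius at some $r>0$ does not help. These functions are continuous and positively homogeneous. So a network for radius $r$ becomes one for all of $\mathcal D_0$, of the same size and depth, when its constant terms are multiplied by $t/r$.

We call $\sigma$ a *slope* of $f$ if, for some fixed $x$, the function $t\mapsto f(t,x)$ is affine with derivative $\sigma$ on an interval of positive length. Our three functions vanish for $t\ge\langle\omega,x\rangle$, so each has the slope $0$.

**Lemma 2.2** *Let $v\in\mathcal V$, $\rho(v)>0$ and $\alpha\in[0,1]$. At the point $(t,x)=(\|v\|^2-\alpha\rho(v),\,v)$ we have $\lambda_\varepsilon=\alpha$ and $\bar x=(1-\alpha)v$. Consequently, $-1/\rho(v)$ is a slope of $\lambda_\varepsilon$. If $\varepsilon=0$ and $v_1=\omega_1$, it is also a slope of $\mu$.*

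**Proof.** By (2), every $u\in\mathcal V$ satisfies $\langle u,v\rangle\le\min\{\|u\|^2,\|v\|^2\}$. Since $t=(1-\alpha)\|v\|^2-\alpha\varepsilon$, it follows that $\langle u,v\rangle-t\le\alpha\rho(u)$, with equality for $u=v$. Hence $\lambda_\varepsilon=\alpha$. Finally,
$$v-\alpha\omega=(1-\alpha)v+\alpha(v-\omega)$$
is an orthogonal decomposition into vectors of $M$ and $M^\circ$, so $\bar x=(1-\alpha)v$. □

**Remark 2.1** On any segment in $\mathcal D_1$, the function $\lambda_1$ has at most $2n+3$ affine pieces. To see this, put $y=x-\lambda_1\omega$ and $\bar x_{n+1}=0$. By the standard description of isotonic regression, $\bar x_l>\bar x_{l+1}$ if and only if each mean of $y$ over an interval ending at $l$ is positive and exceeds each mean over an interval starting at $l+1$. Every such condition says that an affine function exceeds a nonnegative multiple of the convex function $\lambda_1$. So $\bar x_l>\bar x_{l+1}$ holds on a subinterval of the segment, as does $\lambda_1=0$. Between the resulting endpoints, of which there are at most $2n+2$, the pattern of $\bar x$ is fixed and $\lambda_1$ is affine.

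## 3 Three basic lower bounds

### 3.1 Formulas with real coefficients

**Lemma 3.1** *Suppose that $f$ has a formula of size $s$.*

(a) *If the slopes of $f$ include $0$ and $m$ numbers that are linearly independent over $\mathbb Q$, then $s\ge m$.*

(b) *Suppose that $f$ has $m$ rational slopes whose reduced denominators are at most $H$ and have least common multiple $\Delta$. Then $(s+1)\log(H\sqrt m)\ge\log\Delta$.*

**Proof.** We first show that there are real numbers $\gamma_0,\dots,\gamma_s$ such that every slope equals
$$\gamma_0+\sum_{i=1}^sb_i\gamma_i\quad\text{for some }b\in\{0,1\}^s. \tag{4}$$
Every interval of positive length has a subinterval on which all forms are affine in $t$ and each gate equals one of its two forms. We may therefore argue by induction on the formula.

For a form, multiply the numbers belonging to each of its gates by the coefficient of that gate. Add their zeroth terms to the coefficient of $t$, and concatenate the remaining terms. For a gate whose forms have the numbers $\alpha_0,\dots,\alpha_p$ and $\beta_0,\dots,\beta_q$, take $\alpha_0$ as the zeroth term, followed by
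$$\beta_0-\alpha_0,\ \alpha_1,\dots,\alpha_p,\ \beta_1,\dots,\beta_q .$$
Each gate adds one number, which proves (4).

(a) Subtracting the representation of $0$ shows that all slopes lie in the rational span of $\gamma_1,\dots,\gamma_s$.

(b) Choose a vector $(1,b)\in\{0,1\}^{s+1}$ for each of the $m$ slopes, and select a maximal linearly independent subfamily. It has $R\le\min\{m,s+1\}$ members and a nonzero $R\times R$ minor $D$. Hadamard's inequality gives $|D|\le R^{R/2}$.

By Cramer's rule, $D$ times any of the $m$ vectors is an integer combination of the selected ones. By (4), the same relation holds among the slopes. Thus $\Delta$ divides $D$ times the product of the $R$ selected denominators. It follows that $\Delta\le(H\sqrt R)^R\le(H\sqrt m)^{s+1}$. □

The next lemma supplies independent slopes.

**Lemma 3.2** *Let $q_1,\dots,q_m$ be pairwise nonproportional polynomials of degree two that have rational coefficients and are nonnegative on $\mathbb R^r$. If the coordinates of $\theta\in\mathbb R^r$ are algebraically independent over $\mathbb Q$, then $1,1/q_1(\theta),\dots,1/q_m(\theta)$ are linearly independent over $\mathbb Q$.*

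**Proof.** A nonnegative quadratic polynomial is either irreducible over $\mathbb R$ or the square of an affine function. Hence the $q_i$ are pairwise coprime. A rational relation $c_0+\sum_ic_i/q_i(\theta)=0$ becomes a polynomial identity after the denominators are cleared. Then $q_i$ divides $c_i\prod_{j\ne i}q_j$, so $c_i=0$ for $i\ge1$. It follows that $c_0=0$ as well. □

### 3.2 Rational networks

**Lemma 3.3** *Let $\Delta$ be the least common multiple of the reduced denominators of some rational slopes of $f$. Then every rational network for $f$ has length at least $\log_2\Delta$.*

**Proof.** Let $\Delta_i$ be the product of the denominators of all coefficients in the forms of $g_1,\dots,g_i$. By induction, the slopes of $g_i$ lie in $\Delta_i^{-1}\mathbb Z$. The same step for the output shows that $\Delta$ divides the product of all denominators in the network. □

### 3.3 Input-convex networks

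The following bound places no restriction on the depth or on the precision of the coefficients.

**Lemma 3.4** *Let $f(t,x)$ be defined on a convex set containing points $P_S$ and $D_S$, $S\subseteq[d]$, which depend affinely on $1_S$. Assume that*

(i) *$P_S-D_S=(\rho_S,0)$, where the numbers $\rho_S$ are positive and pairwise distinct;*

(ii) *$f(P_S)=0$ and $f(D_S)=1$ for all $S$;*

(iii) *for each $S$, the function $f$ is affine on $C_S:=\operatorname{conv}\big(\{D_T\mid T\subseteq S\}\cup\{P_T\mid T\supseteq S\}\big)$.*

*Then every input-convex network for $f$ has size at least $(2^d-1)\,3^{-d/2}$.*

**Proof.** Consider such a network of size $s$.

*Step 1: the relevant gates are affine on $C_S$.* Fix $S$ and a point $\xi$ in the relative interior of $C_S$. At every gate choose a form that attains the maximum at $\xi$. Replacing all gates by their chosen forms turns each gate or form $h$ into an affine function $h^S$. Since gates have nonnegative coefficients, $h^S\le h$ everywhere, with equality at $\xi$.

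Call a gate *live for $S$* if it occurs in the output or in the chosen form of a live gate. We claim that $g=g^S$ on $C_S$ for every live gate $g$.

For the output $A$, the difference $A-A^S$ is affine and nonnegative on $C_S$ and vanishes at $\xi$. So it vanishes on $C_S$. If a form $A$ equals $A^S$ on $C_S$, then every gate $g$ occurring in it equals $g^S$ there, because $A-A^S$ is a positive combination of the nonnegative functions $g-g^S$. The chosen form $B$ of such a gate satisfies $g^S=B^S\le B\le g$, so $B=B^S$ on $C_S$. The claim follows by descending induction.

*Step 2: their slopes are linear-fractional in $1_S$.* For each gate $g$ define
$$L_g(S):=g(P_{[d]})+\sum_{l\notin S}\big(g(P_{[d]\setminus\{l\}})-g(P_{[d]})\big)-g(D_\emptyset)-\sum_{l\in S}\big(g(D_{\{l\}})-g(D_\emptyset)\big).$$
This is an affine function of $1_S$, and every point at which it evaluates $g$ lies in $C_S$. Let $\tau_g(S)$ be the coefficient of $t$ in $g^S$. If $g$ is live for $S$, Step 1 and the affine dependence of the points on $1_S$ give
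$$L_g(S)=g^S(P_S)-g^S(D_S)=\tau_g(S)\,\rho_S. \tag{5}$$

*Step 3: a gate has at most one frequent slope.* Put $E_g(\alpha):=\{S\subseteq[d]\mid L_g(S)=\alpha\rho_S\}$. We claim that
$$|E_g(\alpha)|\,|E_g(\beta)|\le3^d\qquad(\alpha\ne\beta). \tag{6}$$
Suppose that $1_S+1_T=1_{S'}+1_{T'}$ with $S,S'\in E_g(\alpha)$ and $T,T'\in E_g(\beta)$. The vector $1_S-1_{S'}=1_{T'}-1_T$ is annihilated by the linear parts of both $L_g-\alpha\rho$ and $L_g-\beta\rho$, and hence by the linear part of $\rho$. Then (i) gives $S=S'$, and so $T=T'$. Thus $(S,T)\mapsto1_S+1_T$ maps $E_g(\alpha)\times E_g(\beta)$ injectively into $\{0,1,2\}^d$.

*Step 4: counting.* We assign a number $\sigma_g$ and a family of sets $X_g$ to each gate in turn. The *nominal slope* of a form is its coefficient of $t$ plus the numbers $\sigma_h$ weighted by the coefficients of its gates $h$. Let $\alpha$ and $\beta$ be the nominal slopes of the two forms of $g$, named so that $|E_g(\alpha)|\ge|E_g(\beta)|$. Put $\sigma_g:=\alpha$. Let $X_g:=E_g(\beta)$ if $\beta\ne\alpha$, and $X_g:=\emptyset$ otherwise. By (6), $|X_g|\le3^{d/2}$.

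Suppose that $S$ lies in no $X_g$. We show by ascending induction that $\tau_g(S)=\sigma_g$ for every gate $g$ that is live for $S$. The gates in the chosen form of $g$ are live, so $\tau_g(S)\in\{\alpha,\beta\}$. By (5), $S\in E_g(\tau_g(S))$. Since $S\notin X_g$, this forces $\tau_g(S)=\alpha$.

For such an $S$, the nominal slope of the output equals $(f(P_S)-f(D_S))/\rho_S=-1/\rho_S$. By (i), at most one $S$ has this property. Hence $2^d-1\le s\,3^{d/2}$. □

## 4 Projections related to the vector k-norm

### 4.1 A fractional last weight

We begin with the weights $\omega_1=\dots=\omega_{k-1}=1$ and $\omega_k=\kappa\in(0,1)$. This norm is used in robust optimization [6], and [17, Section 7] singles it out as behaving like the $k$-norm.

The set $\mathcal V$ contains the $k$ vectors $1_{[j]}$, $0\le j<k$. Every other member is determined by the block containing the index $k$. This block has $p$ indices before $k$ and $q$ after it, where $0\le p\le k-1$ and $0\le q\le n-k$. For the corresponding vector,
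$$\rho(v)=\frac{(\kappa+p)^2+u\,(p+q+1)}{p+q+1},\qquad u:=\varepsilon+k-1-p. \tag{7}$$

**Theorem 4.1** *Let $2\le k\le n$ and let $\kappa\in(0,1)$ be transcendental. Then*
$$k(n-k+1)+1\le F(\lambda_1)\le k(n-k+2).$$
*Moreover, $F(\lambda_0)$ and $F(\mu)$ are at least $(k-1)(n-k+1)$.*

**Proof.** The upper bound is (3). For $u\ge1$, the numerator in (7) is a positive monic quadratic in $\kappa$. Its linear coefficient determines $p$, and its constant term then determines $q$. So Lemma 3.2 applies to these polynomials.

If $\varepsilon=1$, all $k(n-k+1)$ pairs have $u\ge1$, and $v=0$ adds the slope $-1$. If $\varepsilon=0$, the $(k-1)(n-k+1)$ pairs with $p\le k-2$ have $u\ge1$ and $v_1=1$. Lemmas 2.2 and 3.1(a) complete the proof. □

### 4.2 The vector k-norm

Now let $\omega=1_{[k]}$. The set $\mathcal V$ consists of the vectors $1_{[j]}$, $0\le j\le k$, and of the vectors with $k-p$ leading ones, then $p+q$ entries equal to $p/(p+q)$, then zeros. Here $p\in[k]$ and $q\in[n-k]$. These are the candidates searched in [17], and $|\mathcal V|=k(n-k+1)+1$. With $K:=k+\varepsilon$ and $u:=K-p$, we have
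$$\rho(v)=\frac N{p+q},\qquad N:=p^2+u(p+q)=K^2+u(q-K). \tag{8}$$
The integer $N$ is the denominator in Subroutine 2 and Algorithm 5 of [17].

All slopes are now rational, so we look for prime values of $N$. When $k$ is proportional to $n$, the modulus $u$ is of order $\sqrt N$. This is beyond the range of the Bombieri–Vinogradov theorem. We use the following special case of [3, Theorem 2.1], where $\Lambda$ is the von Mangoldt function and $\varphi$ is Euler's function.

**Proposition 4.1 (Assing, Blomer and Li)** *There is $\delta_0>0$ such that, for $X\ge2$, $U\le X^{1/2+\delta_0}$, integers $1\le a\le X^{1+\delta_0}$ and any $A>0$,*
$$\sum_{\substack{u\le U\\ \gcd(u,a)=1}}\Bigg(\sum_{\substack{N\le X\\ N\equiv a\ (\mathrm{mod}\ u)}}\Lambda(N)-\frac1{\varphi(u)}\sum_{\substack{N\le X\\ \gcd(N,u)=1}}\Lambda(N)\Bigg)=O_A\Big(\frac X{\log^AX}\Big).$$

**Lemma 4.1** *Fix $\delta\in(0,1)$. If $n$ is sufficiently large and $2\le k\le(1-\delta)n$, then at least $c\,kn/\log^4n$ distinct primes in $(\delta n/2,\,kn]$ have the form $K^2+u(q-K)$ with $u\in[k-1]$ and $q\in[n-k]$.*

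**Proof.** Put $m=n-k\ge\delta n$. Suppose first that $k$ is below a constant $k_0(\delta)$. For large $n$, the choice $u=1$ represents every integer in $(m/2,m]$, and the prime number theorem suffices. So assume that $k\ge k_0(\delta)$.

Let $\eta=\delta/4$ and
$$X_0:=K^2+k(1-K)+\eta kn,\qquad X_1:=K^2+k(m-K)-\eta kn.$$
For large $n$ we have $\eta kn\le X_0<X_1\le kn$ and $X_1-X_0\ge\eta kn$. Call $u$ *admissible* if $(1-\eta)k<u\le k-1$ and $\gcd(u,K)=1$. For $N\in(X_0,X_1]$, let $r(N)$ count the admissible $u$ dividing $N-K^2$.

For such a pair $(u,N)$, the inequality $0<k-u<\eta k$ gives
$$u(1-K)\le N-K^2\le u(m-K).$$
Hence $q:=K+(N-K^2)/u$ lies in $[m]$. Also $N>\eta kn\ge\delta n/2$. It therefore suffices to count the primes with $r(N)>0$.

*First moment.* By inclusion–exclusion, the number of admissible $u$ is $(\eta k-1)\varphi(K)/K$ up to an error bounded by the number of divisors of $K$. Since $\varphi(K)/K\ge c/\log\log n$ and $k\ge k_0(\delta)$, the sum of $1/\varphi(u)$ over admissible $u$ is at least $c/\log\log n$.

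As $K^2\le4X_0/\eta$ and $X_0\to\infty$, Proposition 4.1 applies with $a=K^2$, $X\in\{X_0,X_1\}$ and $U\in\{(1-\eta)k,\,k-1\}$. By the prime number theorem, the sum of $\Lambda(N)$ over the $N\in(X_0,X_1]$ coprime to $u$ is $(1+o(1))(X_1-X_0)$, uniformly in $u$. Taking differences yields
$$\sum_N\Lambda(N)\,r(N)\ge\frac{c\,kn}{\log\log n}.$$

There are $O(\sqrt{kn})$ proper prime powers up to $kn$. The divisor bound gives $r(N)=O(n^{0.1})$ for $N\ne K^2$, and $r(N)\le k$ always. So proper prime powers contribute a negligible amount, and
$$\sum_{N\text{ prime}}r(N)\ge\frac{c\,kn}{\log n\,\log\log n}. \tag{9}$$

*Second moment.* The sum of $r(N)^2$ over $N\ne K^2$ is at most the number of integer solutions of $uw=u'w'$ with $u,u'\in[k]$ and $0<|w|,|w'|\le n$. This number is at most
$$2n\sum_{u,u'\le k}\frac{\gcd(u,u')}{\max\{u,u'\}}\le2n\sum_{g\le k}\ \sum_{i,j\le k/g}\frac1{\max\{i,j\}}\le4kn(1+\log k).$$
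By (9) and the Cauchy–Schwarz inequality, at least $c\,kn/\big(\log^3n\,(\log\log n)^2\big)$ primes have $r(N)>0$. □

**Theorem 4.2** *Let $\omega=1_{[k]}$ and fix $\delta\in(0,1)$. Suppose that $n$ is sufficiently large and $2\le k\le(1-\delta)n$. Then for each $f\in\{\lambda_1,\lambda_0,\mu\}$,*

(i) *$F(f)\ge c\,kn/\log^4n$;*

(ii) *every rational network for $f$, of any depth, has length at least $c\,kn/\log^3n$.*

*Conversely, $\lambda_0$ and $\lambda_1$ have formulas of size at most $k(n-k+1)+1$ and rational networks of length $O(k(n-k+1)\log n)$.*

**Proof.** Let $N$ be one of the $m'$ primes in Lemma 4.1, and put $p=K-u$. Then $p\in[k]$. If $\varepsilon=0$, then $p\le k-1$, so that $v_1=1$. By (8) and Lemma 2.2, $-(p+q)/N$ is a slope of $f$. This fraction is reduced, since $N>p+q$.

The least common multiple of these denominators is at least $(\delta n/2)^{m'}$. Lemma 3.1(b), with $H=n^2$ and $m'\le n^2$, gives
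$$3\,(F(f)+1)\log n\ge m'\log(\delta n/2).$$
This proves (i), and Lemma 3.3 proves (ii).

The upper bounds come from (3). For the second one, first store the partial sums of $x$ in $n$ gates, each with two equal forms. Every $\ell_v$ then involves only $t$ and at most two partial sums, with coefficients of $O(\log n)$ digits. □

## 5 Projections related to the weighted vector k-norm

We first identify the configuration of Lemma 3.4 inside $\mathcal V$. Take pairwise disjoint intervals of $[n]$, called *segments*, and divide them into $d$ groups, called *switches*. For a switch $l$, let $\omega-w_l$ be the vector obtained by averaging $\omega$ on each segment of that switch. The vectors $w_l$ have disjoint supports, and $a_l:=\|w_l\|^2=\langle\omega,w_l\rangle$.

For a set $S$ of switches, $v_S:=\omega-\sum_{l\in S}w_l$ is a nonzero member of $\mathcal V$, and
$$\langle v_S,v_T\rangle=\|\omega\|^2-a(S\cup T),\qquad \rho(v_S)=\varepsilon+\|\omega\|^2-a(S). \tag{10}$$

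**Lemma 5.1** *If the $2^d$ sums $a(S)$ are distinct, then every input-convex network for $\lambda_\varepsilon$ has size at least $(2^d-1)3^{-d/2}$.*

**Proof.** Put $P_S=(\|v_S\|^2,v_S)$ and $D_S=(-\varepsilon,v_S)$. By (10), these points depend affinely on $1_S$ and satisfy condition (i) of Lemma 3.4. Lemma 2.2 gives condition (ii).

By (10) again, $\ell_{v_S}(D_T)=1$ for $T\subseteq S$ and $\ell_{v_S}(P_T)=0$ for $T\supseteq S$. The nonnegative convex function $\lambda_\varepsilon-\ell_{v_S}$ vanishes at these points, and hence on their convex hull. This is condition (iii). □

### 5.1 Generic weights

**Theorem 5.1** *Let $2\le k\le n$. Suppose that $\omega_1>\dots>\omega_k>0$ are algebraically independent over $\mathbb Q$, as is the case for almost all weights. Then*
$$F(\lambda_1)=2^{k-1}(n-k+2),$$
*and $F(\lambda_0)$ and $F(\mu)$ are at least half of this number. Every input-convex network for $\lambda_0$ or $\lambda_1$ has size at least $c\,(4/3)^{k/4}$.*

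**Proof.** To generate $\mathcal V$ it suffices to use the patterns in which every block meets $[k]$. There are $2^k$ of them with $j\le k$, and $2^{k-1}(n-k)$ with $j>k$. Formula (3) gives the upper bound.

For such a pattern, $\|A\omega\|^2$ is the value at $\omega$ of
$$Q(X):=\sum_{B}\frac1{|B|}\Big(\sum_{i\in B\cap[k]}X_i\Big)^2,$$
where $B$ runs over the blocks. The coefficients of $Q$ determine the sets $B\cap[k]$ and the lengths $|B|$, so different patterns give different polynomials.

The polynomials $1+Q$ are pairwise nonproportional, and only the empty pattern gives a constant. By Lemmas 2.2 and 3.2, $\lambda_1$ has $2^{k-1}(n-k+2)$ linearly independent slopes. Lemma 3.1(a) gives the matching lower bound.

For $\varepsilon=0$, use the $2^{k-2}(n-k+2)$ patterns whose first block is $\{1\}$. They have $v_1=\omega_1$. The coefficient of $X_1^2$ in each $Q$ is one, so these polynomials are pairwise nonproportional. The same lemmas apply.

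Finally, take the $d=\lfloor k/2\rfloor$ switches that consist of the single segments $\{2l-1,2l\}$. The numbers $a_l=(\omega_{2l-1}-\omega_{2l})^2/2$ are linearly independent over $\mathbb Q$, so Lemma 5.1 applies. □

### 5.2 Integer weights

Here we take $k=n$. A segment has *type* $(b,h)$, with $b\ge2$, if it has $b$ indices and the weights on it are $(y+h,y,\dots,y)$ for some $y$. Averaging over it lowers $\|\omega\|^2$ by $h^2(b-1)/b$.

A *register of type* $(b,J)$ consists of three segments of type $(b,2^j)$ for each $j=0,\dots,J-1$. The first of the three forms switch $2j$ of the register, and the other two form switch $2j+1$. Thus switch $l$ has $a_l=2^l(b-1)/b$. The register occupies $3bJ$ indices, and its subsets of switches realize each of the values
$$m\,(b-1)/b,\qquad m=0,1,\dots,4^J-1, \tag{11}$$
exactly once.

Given several registers, place their segments consecutively in $\{2,\dots,n\}$. Put $\omega_n=1$. Let $\omega_i-\omega_{i+1}=h$ if $i$ is the first index of a segment of type $(b,h)$, and $\omega_i=\omega_{i+1}$ otherwise. Each register adds $3(2^J-1)$ to $\omega_1$. Every $v_S$ has first entry $\omega_1$, so Lemma 2.2 applies to $\mu$ as well.

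**Theorem 5.2** *For all sufficiently large $n$, the following hold.*

(i) *There are explicit integer weights in $[1,3\cdot2^{n/6}]$ such that $F(f)\ge c\,2^{n/3}/n$ for $f\in\{\lambda_1,\lambda_0,\mu\}$. For these weights, every input-convex network for $\lambda_0$ or $\lambda_1$ has size at least $c\,(4/3)^{n/6}$.*

(ii) *There are explicit integer weights in $[1,n]$ for which all the sizes in* (i) *are at least $\exp(c\sqrt n)$.*

(iii) *For all weights, $\lambda_0$ and $\lambda_1$ have input-convex formulas of size at most $2^n$. For integer weights at most $n$, they have input-convex formulas of size $\exp(O(\sqrt n\log^2n))$.*

**Proof.** (i) Use one register of type $(2,J)$ with $J=\lfloor(n-1)/6\rfloor$. It has $d=2J\ge n/3-2$ switches with distinct subset sums. Lemma 5.1 gives the second bound.

The even values of $m$ in (11) make $\rho(v_S)$ run through $2^{d-1}$ consecutive positive integers, all of size $2^{O(n)}$. Every prime up to $2^{d-1}$ divides one of them. By Chebyshev's estimate, the logarithm of their least common multiple is at least $c\,2^d$. Lemma 3.1(b) gives the first bound.

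(ii) Let $R=\lfloor c_1\sqrt n\rfloor$ for a small constant $c_1>0$. For each odd prime $\pi\le R$, use a register of type $(\pi,\lceil\log_4\pi\rceil)$. Add a register of type $(2,J)$, where $J$ is least with $4^J>2R^2$. By Chebyshev's estimates, the registers occupy $O(R^2)$ indices, so they fit if $c_1$ is small. Also $\omega_1=O(R^{3/2})\le n$. The product $Q$ of the odd primes up to $R$ satisfies $Q\ge e^{cR}$.

Let $N$ be an integer with $0\le N<Q$. By the Chinese remainder theorem, there are unique $m_\pi\in\{0,\dots,\pi-1\}$ with
$$\sum_\pi m_\pi\,\frac{\pi-1}\pi\equiv\frac NQ\pmod1. \tag{12}$$
The left side lies in $[0,R^2]$. So it falls short of $R^2+N/Q$ by an integer in $[0,R^2]$, which the last register can supply. Hence some $S$ has $a(S)=R^2+N/Q$.

By (10), $Q\rho(v_S)$ thus runs through $Q$ consecutive positive integers, all at most $Q(1+n^3)$. Every prime in $(R,Q]$ divides one of them and does not divide $Q$. It therefore divides the reduced denominator of a slope $-1/\rho(v_S)$. Lemma 3.1(b) yields
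$$(F(f)+1)\log\big(Q^{3/2}(1+n^3)\big)\ge c\,Q,$$
and so $F(f)\ge\exp(c\sqrt n)$.

For input-convex networks, keep only the first $\lfloor\log_2\pi\rfloor$ switches of each odd register. The values $m_\pi$ then stay below $\pi$, so the sums $a(S)$ are distinct by the uniqueness in (12). There are $d\ge\frac12\log_2Q\ge c\sqrt n$ such switches, and Lemma 5.1 applies.

(iii) There are $2^n$ patterns, so the first claim follows from (3).

For the second claim, define the *value* of a cut of an interval into blocks to be $\sum_B\omega(B)^2/|B|$. This is a rational number in $[0,n^3]$. A cut has fewer than $\sqrt{2n}$ distinct block lengths, so the denominator of its value is at most $n^{\sqrt{2n}}$. All values therefore lie in a set $\Gamma$ of cardinality $\exp(O(\sqrt n\log n))$.

Let $\Phi_h(i,j,\gamma)$ be the maximum of $\sum_B\omega(B)x(B)/|B|$ over the cuts of $\{i+1,\dots,j\}$ that have value $\gamma$ and at most $2^h$ blocks. It is undefined if there is no such cut. The empty interval has one cut, of value zero. The functions $\Phi_0$ are linear. With undefined terms omitted,
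$$\Phi_{h+1}(i,j,\gamma)=\max_{i\le l\le j,\ \gamma'\in\Gamma}\big\{\Phi_h(i,l,\gamma')+\Phi_h(l,j,\gamma-\gamma')\big\}.$$
By induction, $\Phi_h$ has an input-convex formula of size less than $(2(n+1)|\Gamma|)^h$.

Take $h=\lceil\log_2n\rceil$. By (3), $\lambda_\varepsilon$ is the maximum of $0$ and of the at most $(n+1)|\Gamma|$ functions $(\Phi_h(0,j,\gamma)-t)/(\varepsilon+\gamma)$ with $\varepsilon+\gamma>0$. This formula has the required size. □

For the weights in (i), inequality (1) shows that a network of size $s$ and depth $L$ for either projector satisfies $(2s+1)^L\ge c\,2^{n/3}/n$. Polynomial size thus forces depth $\Omega(n/\log n)$, whatever real coefficients are used. By Proposition 2.1, polynomial size and depth $O(\log n)$ suffice for the proximal mapping of the same norm on sorted input.

### 5.3 A polytope with few facets

The configuration of Lemma 3.4 also occurs in a simpler setting.

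**Corollary 5.1** *Let $a_i=2^{i-1}$ for $i\in[d]$, and let $\mathcal Q_d$ be the image of $[0,1]^d$ under the projective map $z\mapsto(-1,z)/(1+\langle a,z\rangle)$. Then $\mathcal Q_d$ is a polytope with $2d$ facets, and every input-convex network for its support function has size at least $(2^d-1)3^{-d/2}$.*

**Proof.** The map is injective and its denominator is positive on the cube, so it preserves the face lattice. The support function is $f=\max_{U\subseteq[d]}f_U$, where
$$f_U(t,y)=\frac{y(U)-t}{1+a(U)}.$$

Let $S^c=[d]\setminus S$, and let $y^S$ agree with $a$ on $S^c$ and vanish on $S$. Put $P_S=(a(S^c),y^S)$ and $D_S=(-1,y^S)$. The numbers $\rho_S=1+a(S^c)$ are distinct. We have $f_U(P_T)\le0$, with equality if $U\supseteq T^c$. We also have $f_U(D_T)\le1$, with equality if $U\subseteq T^c$. Hence $f(P_S)=0$ and $f(D_S)=1$, and by convexity $f=f_{S^c}$ on $C_S$. Lemma 3.4 applies. □

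A polytope with $m$ facets has at most $2^m$ vertices, and so does any projection of it. Its support function therefore has an input-convex formula of size less than $2^m$. Thus Corollary 5.1 is optimal up to the constant in the exponent.

## 6 Conclusions

For $2\le k\le(1-\delta)n$, the number of candidates searched by Wu, Ding, Sun and Toh is, up to logarithmic factors, the size of the shortest piecewise linear formula for the multiplier. With weights, the two projectors can require exponentially larger formulas than the proximal mapping. All our bounds concern exact representation. They do not restrict approximations, or algorithms that branch and divide. The following questions remain.

i) We do not know whether the factor $\log^4n$ in Theorem 4.2 can be removed. The range $n-k=o(n)$ is also open for the $k$-norm, although Theorem 4.1 covers it for a transcendental last weight.

ii) Lemma 3.4 needs many switches, and the $k$-norm offers only one. The size of input-convex networks of unrestricted depth for its multiplier is open.

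iii) For the integer weights of Theorem 5.2(i), a network of polynomial size would need depth $\Omega(n/\log n)$ and negative coefficients on gates. If it were rational, Lemma 3.3 would also force some coefficient to have exponentially many digits. Excluding such networks would answer the question of Hertrich and Sering [9].

## References

[1] Y. Alekseev, *A lower bound for polynomial calculus with extension rule*, Computational Complexity Conference, 2021.

[2] B. Amos, L. Xu, and J. Z. Kolter, *Input convex neural networks*, International Conference on Machine Learning, 2017.

[3] E. Assing, V. Blomer, and J. Li, *Uniform Titchmarsh divisor problems*, Advances in Mathematics, 393 (2021); arXiv:2005.13915.

[4] P. Austrin, P. Kaski, M. Koivisto, and J. Nederlof, *Dense subset sum may be the hardest*, Symposium on Theoretical Aspects of Computer Science, 2016.

[5] G. Averkov, C. Hojny, and M. Merkert, *On the expressiveness of rational ReLU neural networks with bounded depth*, International Conference on Learning Representations, 2025.

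[6] D. Bertsimas, D. Pachamanova, and M. Sim, *Robust linear optimization under general norms*, Operations Research Letters, 32 (2004), pp. 510–516.

[7] D. Davis, *An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball*, arXiv:1505.00870, 2015.

[8] C. Hertrich and G. Loho, *Neural networks and (virtual) extended formulations*, arXiv:2411.03006, 2024.

[9] C. Hertrich and L. Sering, *ReLU neural networks of polynomial size for exact maximum flow computation*, Mathematical Programming, doi:10.1007/s10107-024-02096-x.

[10] C. Hertrich and M. Stargalla, *Tropical circuits with scalar multiplication gates*, arXiv:2607.11540, 2026.

[11] Q. Li and X. Li, *Fast projection onto the ordered weighted $\ell_1$ norm ball*, arXiv:2002.05004, 2020.

[12] F. Part and I. Tzameret, *Resolution with counting: dag-like lower bounds and different moduli*, Computational Complexity, 30 (2021).

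[13] J. Roth and Y. Cui, *On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set*, arXiv:2310.07224, 2023.

[14] I. Safran, *A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory*, arXiv:2601.01417, 2026.

[15] V. Shoup and R. Smolensky, *Lower bounds for polynomial evaluation and interpolation problems*, Computational Complexity, 6 (1997), pp. 301–311.

[16] M. Telgarsky, *Benefits of depth in neural networks*, Conference on Learning Theory, 2016.

[17] B. Wu, C. Ding, D. F. Sun, and K.-C. Toh, *On the Moreau-Yosida regularization of the vector $k$-norm related functions*, SIAM Journal on Optimization, 24 (2014), pp. 766–794. Numbering follows the version of March 8, 2011.

[18] X. Zeng and M. A. T. Figueiredo, *The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms*, arXiv:1409.4271, 2014.
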